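\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assum}{Assumption}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Content Caching with Nearest-Neighbour Random Walk Popularity Is Indexable for All Step Probabilities, Caching Costs and Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Indexability of Content Caching}
\institute{}
\maketitle

\begin{abstract}
We study a base station that decides in every slot which contents to keep in a finite cache. It pays for missing contents and for fetching them. The popularity of each content is a reflected nearest-neighbour random walk whose step probabilities depend on whether the content is cached. Pavamana and Singh showed that this restless bandit is indexable under three conditions on the costs and step probabilities, or under a bound on the discount factor. We prove that it is indexable for all step probabilities, all nonnegative caching costs, all discount factors $\beta\in(0,1)$ and all missing costs that obey a mild growth condition. The advantage of caching falls with the penalty at rate at least $(1-\beta)/(1+\beta^2)$, and this constant is sharp. Threshold policies are optimal whenever the missing cost is non-decreasing and caching favours popularity. Indexability extends to walks with log-convex jump probabilities, to birth--death chains under a drift condition, and to both with random resets. A step of size two can destroy it, even when the missing cost is linear.
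\end{abstract}

\section{Introduction}

A cache at a base station saves backhaul traffic only if it holds what the users are about to request. Popularity changes with time, so the cached contents have to be revised, and each revision costs a download. A content may also gain or lose popularity because it is cached. A caching policy has to weigh all these effects under a capacity constraint.

Pavamana and Singh~\cite{PS} posed this task as a restless multi-armed bandit (RMAB) with switching costs and proposed the Whittle index policy~\cite{Whittle} for it. That policy is defined only if the problem is \emph{indexable}. Their main theorem gives indexability when caching favours popularity, the missing cost is non-decreasing and concave, and a further inequality ties the cost to the step probabilities. A second theorem gives it when the discount factor is small enough. These conditions leave out natural cases. For example, the inequality fails for every increasing linear cost as soon as an uncached content can lose popularity. They suggested altering the costs when the inequality fails, and showed that their alteration is not always available. They also observed indexability numerically beyond their bound on the discount factor.

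In this work we show that none of these conditions is needed. We assume only a growth bound that keeps the discounted costs finite, and obtain the following results.
\begin{enumerate}
\item The model of~\cite{PS} is indexable for all values of its parameters. The missing cost need not be concave or monotone. We also find the sharp lower bound on the rate at which the advantage of caching falls with the penalty (Theorem~\ref{thm:main}).
\item In that model a threshold policy is optimal if caching favours popularity and the missing cost is non-decreasing (Theorem~\ref{thm:threshold}).
\item Indexability persists for log-convex jump laws, which may be heavy tailed, for level-dependent birth--death chains under a drift condition, and for both with resets (Theorem~\ref{thm:families}).
\item For irreducible birth--death chains and a positive caching cost, our sufficient condition is also necessary for indexability under all bounded missing costs (Theorem~\ref{thm:exact}).
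\end{enumerate}
The proof of indexability uses no knowledge of the optimal policy. We show that the change in the advantage of caching between two penalties solves a linear equation built from the Green functions of the two popularity chains. These functions are convex away from the diagonal. Second differences then turn each finite truncation of the equation into the balance equations of a Markov chain, and this fixes the sign of the solution.

\subsection{Related Work}

\subsubsection{Content Caching}
Sadeghi et al.~\cite{Sadeghi} modelled popularity by Markov chains and learned caching policies by reinforcement learning. Xiong et al.~\cite{Xiong} used Whittle indices to reduce the latency of an edge cache. Koley and Singh~\cite{KS1,KS2} proved indexability for contents that become stale and have fixed request probabilities. The closest work is~\cite{PS}, from which we take the model. We are not aware of a later result that weakens its conditions. Our proofs do not use its results.

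\subsubsection{Restless Multi-armed Bandit Problems}
Indexability is most often proved by first showing that threshold policies are optimal; see the survey~\cite{NMsurvey}. Ni\~no-Mora~\cite{NM01,NM02} developed another approach, based on partial conservation laws. It requires a \emph{marginal work} measure to be positive on a family of policies, and it yields the optimality of that family together with indexability. The idea that positive marginal work under all policies gives indexability for all costs comes from this work. The function $e$ in Lemma~\ref{lem:positive} is a normalised marginal work, and our contribution is a way of determining its sign in the presence of switching costs. Akbarzadeh and Mahajan~\cite{AM} gave general sufficient conditions that cover small discount factors and controlled restarts. Gast et al.~\cite{GGK} gave a fast test of indexability for a given finite arm.

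Indices for arms with switching costs that are frozen when passive were studied by Asawa and Teneketzis~\cite{AT}, Glazebrook et al.~\cite{GRK} and Ni\~no-Mora~\cite{NM08}. For restless arms with switching costs, Ni\~no-Mora~\cite{NM05} applied partial conservation laws, Le Ny et al.~\cite{LeNy} gave a linear programming relaxation, and Guha et al.~\cite{GMS} gave an approximation algorithm for a monotone class.

Convexity of discounted harmonic functions under a drift condition is due to Alvarez~\cite{Alvarez} for diffusions. We use a discrete version of it for birth--death chains. For long jumps we use the Wiener--Hopf factorisation~\cite{Feller} and a theorem of de Bruijn and Erd\H{o}s~\cite{dBE}.

\paragraph*{Organisation}
Section~\ref{sec:model} describes the model. Section~\ref{sec:whittle} establishes indexability and then the optimality of threshold policies. Section~\ref{sec:general} treats more general popularity evolution, and Section~\ref{sec:limits} shows where indexability fails. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

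\section{System Model and Caching Problem}\label{sec:model}

We first describe the system and then state the caching problem and the earlier results on it.

\subsection{System Model}
There are $K$ contents of equal size and a cache that holds at most $M$ of them. Time is slotted. We write $a_i(t)=1$ if Content $i$ is cached in slot $t$, and $a_i(t)=0$ otherwise. All the parameters below may depend on the content, and we drop the index $i$ when no confusion can arise.

\subsubsection{Content Popularity}
A content has a popularity level $r\in\Z=\{0,1,\dots\}$. During a slot in which its caching status is $u\in\{0,1\}$, the level moves according to a stochastic matrix $T^u$, independently of the other contents.\footnote{The transition is governed by the status chosen for that slot, as in Bellman's equation and the proofs in~\cite{PS}.} The \emph{basic model} is that of~\cite{PS}, namely
\begin{equation}\label{eq:basic}
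T^ug(r)=p^ug(r+1)+q^ug((r-1)^+)+(1-p^u-q^u)g(r),
\end{equation}
where $p^u,q^u\ge0$ and $p^u+q^u\le1$. Statements that do not mention the basic model concern general $T^0$ and $T^1$.

\subsubsection{Costs}
Bringing a content into the cache incurs a \emph{caching cost} $d\ge0$. Leaving it out of the cache for a slot, when its last level was $r$, incurs an expected \emph{missing cost} $c(r)$. In~\cite{PS}, $c=T^0C$, where $C(r)$ is the cost of missing the requests at level $r$. We allow any real function $c$ that satisfies the following condition, in which $\beta\in(0,1)$ is the discount factor.

\begin{assum}\label{as:growth}
There are $\omega:\Z\to[1,\infty)$ and $\rho<1$ such that $\beta T^u\omega\le\rho\,\omega$ for $u=0,1$ and $c/\omega$ is bounded.
\end{assum}

This assumption is in force throughout. It holds for bounded $c$, with $\omega=1$. In the basic model it holds whenever $c(r)=O(z^r)$ for some $z\in[1,1/\beta)$, with $\omega(r)=z^r$. So it admits all costs of polynomial growth, and in particular all non-decreasing concave costs.

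\subsection{Optimal Caching Problem}
The problem is to minimise
\[
\E\Big[\sum_{t\ge1}\beta^{t-1}\sum_{i=1}^K\Big(d_i\,a_i(t)(1-a_i(t-1))+(1-a_i(t))\,c_i(r_i(t-1))\Big)\Big]
\]
over non-anticipating policies with $\sum_ia_i(t)\le M$ for all $t$. This is an RMAB in which arm $i$ has state $(a_i(t-1),r_i(t-1))$ and action $a_i(t)$.

For the basic model with $c=T^0C$, Theorems 1 and 2 of~\cite{PS} give an optimal threshold policy and indexability when the following three conditions all hold.
\begin{description}
\item[(A1)] $p^1\ge p^0$ and $q^1\le q^0$.
\item[(A2)] $C$ is non-decreasing and concave.
\item[(A3)] With $\Delta C(r)=C(r+1)-C(r)$,
\[
p^0\Delta C(2)-(2p^0+q^0-1)\Delta C(1)+(p^0+2q^0-1)\Delta C(0)\le0 .
\]
\end{description}
For $C(r)=r$ the left side of (A3) equals $q^0$. Theorem 3 of~\cite{PS} gives indexability when $\beta\le\max\{1/2,1/(1+\delta)\}$, where $\delta=2\max\{|p^0-p^1|,|q^0-q^1|\}$.

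\section{Whittle Index Policy}\label{sec:whittle}

We first reduce the problem of one content to a single equation for the advantage of caching. From it we derive a condition on $T^0$ and $T^1$ that gives indexability for all costs, and we show that the basic model always meets this condition. The threshold structure comes last, because our proof of it uses indexability.

\subsection{Single Content Caching Problem}
Consider one content without the capacity constraint, and charge a penalty $\lambda\in\mathbb{R}$ for every slot in which it is cached. Call a function $g$ $\omega$-bounded if $g/\omega$ is bounded. By Assumption~\ref{as:growth}, the Bellman operator is a contraction on such functions. Hence the optimal cost $V_\lambda$ is the unique $\omega$-bounded solution of $V_\lambda(a,r)=\min_{u}Q_\lambda(a,r,u)$, where
\begin{align*}
Q_\lambda(a,r,0)&=c(r)+\beta T^0V_\lambda(0,r),\\
Q_\lambda(a,r,1)&=\lambda+d(1-a)+\beta T^1V_\lambda(1,r),
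\end{align*}
and minimising actions form an optimal policy~\cite[Section 6.10]{Puterman}. Here $T^u$ acts on the level. The \emph{passive set} is
\[
\mathcal P(\lambda)=\{(a,r):Q_\lambda(a,r,0)\le Q_\lambda(a,r,1)\}.
\]

\begin{definition}[Indexability and Whittle index]
A content is indexable if $\mathcal P(\lambda)$ is non-decreasing in $\lambda$, with $\bigcap_\lambda\mathcal P(\lambda)=\emptyset$ and $\bigcup_\lambda\mathcal P(\lambda)=\{0,1\}\times\Z$. Its Whittle index is then $w(a,r)=\min\{\lambda:(a,r)\in\mathcal P(\lambda)\}$. The RMAB is indexable if all its contents are.
\end{definition}

Define the \emph{advantage of caching} by $D_\lambda(r)=Q_\lambda(1,r,0)-Q_\lambda(1,r,1)$. Then
\begin{equation}\label{eq:passive}
(a,r)\in\mathcal P(\lambda)\iff D_\lambda(r)\le d(1-a).
\end{equation}
So the content is cached where $D_\lambda>d$, is not cached where $D_\lambda\le0$, and keeps its status elsewhere. We split a real number $t$ into the corresponding parts
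\[
\chi_0(t)=(t-d)^+,\qquad\chi_1(t)=\min\{t,0\},\qquad\chi_2(t)=\min\{t^+,d\}.
\]
These three functions are non-decreasing and add up to $t$. The \emph{Green function} of $T^u$ is
\[
G^u=(I-\beta T^u)^{-1}=\sum_{t\ge0}\beta^t(T^u)^t .
\]

\begin{lemma}\label{lem:identity}
\begin{enumerate}
\item $D_\lambda$ is the unique $\omega$-bounded solution $D$ of
\begin{equation}\label{eq:identity}
G^0\chi_0(D)+G^1\chi_1(D)+\chi_2(D)=G^0c-\frac{\lambda}{1-\beta}.
\end{equation}
\item For each $r$, $|D_\lambda(r)-D_{\lambda'}(r)|\le|\lambda-\lambda'|/(1-\beta)$, and $D_\lambda(r)+\lambda$ is bounded in $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:identity}.\end{proof}

By the first part, any bounded function $D^*$ is the advantage at $\lambda=0$ for the bounded missing cost
\begin{equation}\label{eq:inverse}
c=(I-\beta T^0)\big(G^0\chi_0(D^*)+G^1\chi_1(D^*)+\chi_2(D^*)\big).
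\end{equation}
We will use this to construct examples.

\subsection{Indexability of the RMAB}
A \emph{scale} is a strictly increasing function $s:\Z\to\mathbb{R}$, and $s(r)=r$ is the \emph{natural scale}. Given a scale, put
\[
\nabla g(x)=\frac{g(x+1)-g(x)}{s(x+1)-s(x)}\quad(x\ge0),\qquad\nabla g(-1)=0 .
\]

\begin{definition}[Cusped chains]
A stochastic matrix with Green function $G$ is cusped in the scale $s$ if, for every $y\in\Z$, the column $g=G(\cdot,y)$ satisfies
\begin{equation}\label{eq:cusp}
\nabla g(x)\ge\nabla g(x-1)\ \text{ for } x\in\Z\setminus\{y\},\qquad\nabla g(x)\le0\ \text{ for }x\ge y .
\end{equation}
\end{definition}
In words, each column rises convexly up to the diagonal and falls convexly after it.

\begin{lemma}\label{lem:positive}
Let $\theta_0,\theta_1,\theta_2:\Z\to[0,1]$ add up to $1$, and let
\begin{equation}\label{eq:Gamma}
\Gamma(x,y)=G^0(x,y)\theta_0(y)+G^1(x,y)\theta_1(y)+\mathbf 1\{x=y\}\theta_2(y).
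\end{equation}
If $T^0$ and $T^1$ are cusped in a common scale, then $\Gamma e=1$ has exactly one bounded solution, and it satisfies $0\le e\le1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:positive}.\end{proof}

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{as:growth} holds and that $T^0$ and $T^1$ are cusped in a common scale. Then, for every $d\ge0$, $D_\lambda(r)$ is non-increasing in $\lambda$ and the content is indexable.
\end{theorem}
\begin{proof}
Fix $\lambda<\lambda'$ and define
\begin{equation}\label{eq:e}
e=(1-\beta)\frac{D_\lambda-D_{\lambda'}}{\lambda'-\lambda},\qquad
\theta_j=\frac{\chi_j(D_\lambda)-\chi_j(D_{\lambda'})}{D_\lambda-D_{\lambda'}} .
\end{equation}
At levels where $D_\lambda=D_{\lambda'}$, take $(\theta_0,\theta_1,\theta_2)=(0,0,1)$. The $\theta_j$ are nonnegative and add up to $1$, and $e$ is bounded by Lemma~\ref{lem:identity}. Subtracting~\eqref{eq:identity} at $\lambda'$ from~\eqref{eq:identity} at $\lambda$ gives $\Gamma e=1$. Hence $e\ge0$ by Lemma~\ref{lem:positive}. By Lemma~\ref{lem:identity}, $D_\lambda(r)$ is also continuous in $\lambda$ and tends to $\mp\infty$ as $\lambda\to\pm\infty$. Indexability now follows from~\eqref{eq:passive}.\qed
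\end{proof}

In the basic model the Green functions are explicit. We use the convention $0^0=1$.

\begin{lemma}\label{lem:green}
In the basic model there are $\alpha_u,\gamma_u\in[0,\beta]$ and $\kappa_u>0$, $u=0,1$, such that
\begin{gather}
\kappa_u(1-\alpha_u)(1-\gamma_u)=1-\beta,\qquad\kappa_u(1+\alpha_u\gamma_u)\le1,\label{eq:kappa}\\
G^u(x,y)=\frac{1}{\kappa_u(1-\alpha_u\gamma_u)}\Big(\alpha_u^{(y-x)^+}\gamma_u^{(x-y)^+}+\frac{1-\alpha_u}{1-\gamma_u}\,\alpha_u^{y}\gamma_u^{x+1}\Big).\label{eq:green}
\end{gather}
Both $T^0$ and $T^1$ are cusped in the natural scale.
\end{lemma}
\begin{proof}See Appendix~\ref{app:green}.\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Consider the basic model with any $p^0,q^0,p^1,q^1$, any $d\ge0$, any $\beta\in(0,1)$ and any missing cost $c$ that satisfies Assumption~\ref{as:growth}. The content caching problem is indexable. Moreover, for all $r$ and all $\lambda<\lambda'$,
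\begin{equation}\label{eq:slope}
D_\lambda(r)-D_{\lambda'}(r)\ge\frac{1-\beta}{1+\beta^2}\,(\lambda'-\lambda).
\end{equation}
For each $\beta$, the constant is the largest that is valid throughout this class.
\end{theorem}
\begin{proof}
Indexability follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:green}. See Appendix~\ref{app:slope} for~\eqref{eq:slope} and its sharpness.
\end{proof}

\begin{remark}
Under Assumption~\ref{as:growth}, Theorem~\ref{thm:main} contains both indexability theorems of~\cite{PS}. It also makes the modification of costs in~\cite[Section 4]{PS} unnecessary, since the original problem has Whittle indices of its own.
\end{remark}

\subsection{Optimality of a Threshold Policy}
The \emph{threshold policy} $(r^0,r^1)$ caches the content in state $(a,r)$ if and only if $r>r^a$. We allow $r^a\in\{-1\}\cup\Z\cup\{\infty\}$, so that caching always and caching never are included.

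\begin{theorem}\label{thm:threshold}
In the basic model, suppose that Assumption~\ref{as:growth} and (A1) hold and that $c$ is non-decreasing. Then for each $\lambda$ some threshold policy with $r^0\ge r^1$ is optimal, and $w(0,r)$ and $w(1,r)$ are non-decreasing in $r$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

If $C$ is non-decreasing then so is $T^0C$. Thus concavity and (A3) can both be removed from Theorem 1 of~\cite{PS}.

\begin{remark}
Theorem~\ref{thm:main} covers problems in which no threshold policy is optimal. Take $p^0=q^0=p^1=0$, $q^1=1$, $d=0$ and $c(r)=\min\{r,1\}$. For $\lambda>0$ and $r\ge1$, it is optimal either never to cache, at cost $1/(1-\beta)$, or to cache until level $0$ is reached, at cost $\lambda(1-\beta^r)/(1-\beta)$. Hence $w(a,0)=0$ and $w(a,r)=1/(1-\beta^r)$ for $r\ge1$, which is not monotone in $r$. In particular, (A1) cannot simply be deleted from Theorem~\ref{thm:threshold}.
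\end{remark}

\subsection{Whittle Index Policy for the RMAB}
In each slot the Whittle index policy ranks the contents by the indices of their current states, and caches those among the first $M$ whose index is positive. By Theorem~\ref{thm:main}, this policy is defined for all parameters of the basic model. By~\eqref{eq:slope}, $w(a,r)$ is the unique root of $D_\lambda(r)=d(1-a)$, and any trial value $\lambda$ satisfies
\[
|\lambda-w(a,r)|\le\frac{1+\beta^2}{1-\beta}\,\big|D_\lambda(r)-d(1-a)\big| .
\]
So the index can be found by bisection, with an explicit bound on the error.

\paragraph*{Holding cost}
Suppose that keeping the content costs $h(r)$ per slot and that fetching it costs $d(r)\ge0$, where $h$ and $d$ are $\omega$-bounded. Then the right side of~\eqref{eq:identity} gains the term $-G^1h$, and $\chi_0$ and $\chi_2$ depend on the level. Neither change affects the derivation of $\Gamma e=1$. Hence Theorems~\ref{thm:general} and~\ref{thm:main} remain valid.

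\section{More General Popularity Evolution}\label{sec:general}

Popularity may rise in bursts, grow faster when it is already high, or be reset by an outside event. The next theorem allows such effects. A nonnegative sequence $(f_k)_{k\ge1}$ is \emph{log-convex} if $f_k^2\le f_{k-1}f_{k+1}$ for all $k\ge2$.

\begin{theorem}\label{thm:families}
The following chains on $\Z$ are cusped in the natural scale.
\begin{enumerate}
\item[(a)] Reflected walks $r\mapsto(r+\xi)^+$ with an integer-valued step $\xi$ for which both $(\mathbb P(\xi=k))_{k\ge1}$ and $(\mathbb P(\xi=-k))_{k\ge1}$ are log-convex.
\item[(b)] Birth--death chains with up and down probabilities $p_r$ and $q_r$, where $q_0=0$, whose drift $\mu_r=p_r-q_r$ satisfies $\mu_{r+1}-\mu_r\le(1-\beta)/\beta$ for all $r$.
\item[(c)] Chains that draw a new level from a fixed distribution with a fixed probability $\varepsilon$, and otherwise move as in (a) or (b).
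\end{enumerate}
Hence, under Assumption~\ref{as:growth}, the content is indexable for every $d\ge0$ whenever each of $T^0$ and $T^1$ is of one of these types.
\end{theorem}
\begin{proof}See Appendix~\ref{app:families}.\end{proof}

\begin{remark}
Type (a) includes nearest-neighbour steps, geometric jumps, power-law jumps and their mixtures. The chains $T^0$ and $T^1$ may be of different types, and no ordering between them is required.
\end{remark}

\section{Failure of Indexability}\label{sec:limits}

For birth--death chains the hypothesis of Theorem~\ref{thm:general} is exactly what is needed. Let $\tau_r$ be the hitting time of level $r$. For the chain $T^u$ started at $r$, put $\alpha^u_r=\E[\beta^{\tau_{r+1}}]$ and, if $r\ge1$, $\gamma^u_r=\E[\beta^{\tau_{r-1}}]$.

\begin{theorem}\label{thm:exact}
Let $T^0$ and $T^1$ be irreducible birth--death chains on $\Z$, and fix $d>0$ and $\beta\in(0,1)$. The following are equivalent.
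\begin{enumerate}
\item[(i)] The content is indexable for every bounded $c$.
\item[(ii)] For all $x\ge1$ and $u,v\in\{0,1\}$,
\begin{equation}\label{eq:exact}
\alpha^u_x(1-\alpha^u_{x-1})\,\gamma^v_x(1-\gamma^v_{x+1})\le(1-\alpha^u_x)(1-\gamma^v_x).
\end{equation}
\item[(iii)] $T^0$ and $T^1$ are cusped in a common scale.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Some condition on the jumps in Theorem~\ref{thm:families}(a) is also needed, even for linear costs.

\begin{proposition}\label{prop:counter}
Suppose that the level moves from $r$ to $r+1$ when the content is not cached and to $(r-2)^+$ when it is cached. Let $c=T^0C$ with $C(r)=r$, and let $d=3$ and $\beta=0.9$. Then the content is not indexable.
\end{proposition}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that caching with nearest-neighbour random walk popularity is indexable for all parameters, subject only to a growth bound on the missing cost. The reason is that the Green functions of the popularity chains are convex away from the diagonal. The same property covers log-convex jumps and, up to a change of scale, characterises the irreducible birth--death chains that are indexable for all bounded costs. We have not bounded the gap between the Whittle index policy and an optimal policy under the capacity constraint. That question, raised in~\cite{PS}, and the average cost criterion are left for future work.

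\appendix

\section{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

\textbf{Part 1.} Write $V_a=V_\lambda(a,\cdot)$, $A=\lambda+\beta T^1V_1$ and $B=c+\beta T^0V_0$, so that $D=D_\lambda=B-A$. Bellman's equation reads
\begin{equation}\label{eq:split}
V_0=\min\{B,A+d\}=B-\chi_0(D),\qquad V_1=\min\{A,B\}=A+\chi_1(D).
\end{equation}
Since $G^u$ inverts $I-\beta T^u$ on $\omega$-bounded functions, we obtain
\begin{equation}\label{eq:V}
V_0=G^0(c-\chi_0(D)),\qquad V_1=\frac{\lambda}{1-\beta}+G^1\chi_1(D),\qquad V_0-V_1=\chi_2(D).
\end{equation}
These three equations give~\eqref{eq:identity}.

Conversely, let $D$ be an $\omega$-bounded solution of~\eqref{eq:identity}. Define $V_0$ and $V_1$ by the first two equations in~\eqref{eq:V}; the third then holds. With $A$ and $B$ defined as above, $B=V_0+\chi_0(D)$ and $A=V_1-\chi_1(D)$. Hence $B-A=D$ and~\eqref{eq:split} holds. By uniqueness in Bellman's equation, $D=D_\lambda$.

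\textbf{Part 2.} Let $\lambda<\lambda'$. Comparing costs policy by policy gives $0\le V_{\lambda'}-V_\lambda\le(\lambda'-\lambda)/(1-\beta)$. Therefore
\[
|D_\lambda-D_{\lambda'}|\le(\lambda'-\lambda)\Big(1+\frac{\beta}{1-\beta}\Big)=\frac{\lambda'-\lambda}{1-\beta}.
\]
Next choose $k$ with $|c|+d\le k\omega$. Under any policy started at level $r$, the expected discounted missing and caching costs are at most $k\omega(r)/(1-\rho)$ in absolute value. So
\[
\Big|V_\lambda(a,r)-\frac{\min\{\lambda,0\}}{1-\beta}\Big|\le\frac{k\,\omega(r)}{1-\rho}.
\]
It follows that $D_\lambda+\lambda=c+\beta T^0V_0-\beta T^1V_1$ is bounded in $\lambda$ at each level.\qed

\section{Proof of Lemma~\ref{lem:positive}}\label{app:positive}

We prove three assertions.

\medskip\noindent
$(a)$ \emph{For any weights $\theta_j$, if $e$ is bounded and $\Gamma e=0$, then $e=0$.}
Put $Z=G^0(\theta_0e)$, $W=G^1(\theta_1e)$, $X=\beta T^0Z$ and $Y=\beta T^1W$. Then $Z=X+\theta_0e$ and $W=Y+\theta_1e$, so $0=\Gamma e=X+Y+e$. Eliminating $e$ gives
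\[
Z=(1-\theta_0)X-\theta_0Y,\qquad W=(1-\theta_1)Y-\theta_1X .
\]
In the supremum norm, $\max\{\|Z\|,\|W\|\}\le\beta\max\{\|Z\|,\|W\|\}$. Hence $Z=W=0$ and $e=-X-Y=0$.

\medskip\noindent
$(b)$ \emph{The restriction $\Gamma_n$ of $\Gamma$ to the levels $0,\dots,n$ is invertible, and $e_n=\Gamma_n^{-1}1$ satisfies $0\le e_n\le1$.}
Suppose that $\Gamma_nf=0$, and extend $f$ by zero. The bounded function $F=\Gamma f$ vanishes on $\{0,\dots,n\}$. Let $\Gamma'$ be the matrix~\eqref{eq:Gamma} with the weights changed to $(0,0,1)$ above level $n$. Then $\Gamma'(f-F)=\Gamma f-F=0$. By $(a)$, $f=F$, and so $f=0$. Thus $\Gamma_n$ is invertible.

For $g$ on $\{0,\dots,n\}$ define
\[
Lg(x)=\nabla g(x)-\nabla g(x-1)\quad(0\le x<n),\qquad Lg(n)=-\nabla g(n-1).
\]
The entries of $Lg$ add up to zero, and $Lg=0$ exactly when $g$ is constant. The indicator of $y$ satisfies~\eqref{eq:cusp}, and so do $G^0(\cdot,y)$ and $G^1(\cdot,y)$. Hence so does $\Gamma(\cdot,y)$. The matrix $H=L\Gamma_n$ therefore has nonnegative off-diagonal entries and zero column sums. In other words, it is the transpose of the generator of a Markov chain.

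We have $He_n=L1=0$. By the triangle inequality,
\[
-H(x,x)\,|e_n(x)|\le\sum_{y\ne x}H(x,y)\,|e_n(y)|,
\]
that is, $H|e_n|\ge0$. The entries of $H|e_n|$ add up to zero, so $H|e_n|=0$. Thus $\Gamma_n|e_n|$ is a constant $k$. Since $\Gamma_n\ge I$ entrywise and $e_n\neq0$, we have $k>0$. Invertibility gives $|e_n|=ke_n$, so $e_n\ge0$. Finally $e_n\le\Gamma_ne_n=1$.

\medskip\noindent
$(c)$ \emph{The equation $\Gamma e=1$ has a solution with $0\le e\le1$.}
Extend $e_n$ by zero, and put $Z_n=G^0(\theta_0e_n)$ and $W_n=G^1(\theta_1e_n)$. These functions are nonnegative and satisfy
\[
Z_n=\theta_0e_n+\beta T^0Z_n,\qquad W_n=\theta_1e_n+\beta T^1W_n .
\]
On $\{0,\dots,n\}$ we also have $Z_n+W_n+\theta_2e_n=1$. By~\eqref{eq:cusp}, $Z_n$ and $W_n$ are non-increasing from level $n$ on, so they lie in $[0,1]$ everywhere. Choose a subsequence along which $(e_n,Z_n,W_n)$ converges pointwise to $(e,Z,W)$. By bounded convergence the three equations hold in the limit on all of $\Z$. As the limits are bounded, $Z=G^0(\theta_0e)$ and $W=G^1(\theta_1e)$. Hence $\Gamma e=1$.

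\medskip
Assertion $(c)$ gives existence and $(a)$ gives uniqueness.\qed

\section{Proof of Lemma~\ref{lem:green}}\label{app:green}

We drop the index $u$. Let $\sigma=1-\beta+\beta(p+q)$, so that $2\beta\sqrt{pq}<\sigma\le1$. Let $\kappa$ be the larger root of $\kappa^2-\sigma\kappa+\beta^2pq=0$, and put $\alpha=\beta p/\kappa$ and $\gamma=\beta q/\kappa$. Then $\kappa(1+\alpha\gamma)=\sigma$ and $\kappa(1-\alpha)(1-\gamma)=1-\beta$, which gives~\eqref{eq:kappa}. From $\kappa\ge\sigma/2>\beta\sqrt{pq}$ we get $\alpha\gamma<1$. Since $(1-\alpha)(1-\gamma)>0$, both $\alpha$ and $\gamma$ are less than $1$. As $\kappa\le1$, \eqref{eq:kappa} now gives $\alpha,\gamma\le\beta$.

With the convention $g(-1)=g(0)$,
\[
(I-\beta T)g(x)=\kappa\big[(1+\alpha\gamma)g(x)-\alpha g(x+1)-\gamma g(x-1)\big],\qquad x\ge0 .
\]
The bracket vanishes when $(g(x-1),g(x),g(x+1))$ is a multiple of $(1,\gamma,\gamma^2)$ or of $(\alpha^2,\alpha,1)$. It equals $1-\alpha\gamma$ for the triple $(\alpha,1,\gamma)$.

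Let $g(x)$ be the right side of~\eqref{eq:green} for $x\ge-1$. Both $g(-1)$ and $g(0)$ equal $\alpha^y/(\kappa(1-\gamma))$, so $g$ obeys the convention. Hence $(I-\beta T)g$ is the indicator of $y$. Since $g$ is bounded, $g=G(\cdot,y)$. Both terms in~\eqref{eq:green} have nonnegative second differences at every $x\in\Z\setminus\{y\}$ and are non-increasing for $x\ge y$. This proves~\eqref{eq:cusp}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:slope}

\textbf{The bound.} Let $e$ and $\Gamma$ be given by~\eqref{eq:e} and~\eqref{eq:Gamma}. We know that $\Gamma e=1$ and $0\le e\le1$, and we must show that $e\ge(1-\beta)^2/(1+\beta^2)$. Put $\alpha=\max\{\alpha_0,\alpha_1\}$, $\gamma=\max\{\gamma_0,\gamma_1\}$ and $J=(1-\alpha)(1-\gamma)$. With $g(-1)=g(0)$, define
\[
Rg(x)=(1+\alpha\gamma)g(x)-\alpha g(x+1)-\gamma g(x-1).
\]
On the three triples of Appendix~\ref{app:green}, $R$ takes the values
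\begin{align*}
(1,\gamma_u,\gamma_u^2)&\mapsto-(\gamma-\gamma_u)(1-\alpha\gamma_u)\le0,\\
(\alpha_u^2,\alpha_u,1)&\mapsto-(\alpha-\alpha_u)(1-\gamma\alpha_u)\le0,\\
(\alpha_u,1,\gamma_u)&\mapsto N_u:=1+\alpha\gamma-\alpha\gamma_u-\gamma\alpha_u .
\end{align*}
By~\eqref{eq:green}, the matrix $RG^u$ has nonpositive off-diagonal entries, and its diagonal entries are at most $E_u=N_u/(\kappa_u(1-\alpha_u\gamma_u))$. We show that $E_u\le J/(1-\beta)^2$, using~\eqref{eq:kappa}.

\emph{Case 1: $\alpha=\alpha_u$.} Here $N_u=1-\alpha_u\gamma_u$. So $E_u=1/\kappa_u\le(1-\alpha)/(1-\beta)$, and the claim follows from $1-\gamma\ge1-\beta$.

\emph{Case 2: $\gamma=\gamma_u$.} This is symmetric to Case 1.

\emph{Case 3: $(\alpha,\gamma)=(\alpha_v,\gamma_v)$ with $v=1-u$.} Here $N_u\le1+\alpha\gamma\le1/\kappa_v=J/(1-\beta)$. Also $\kappa_u(1-\alpha_u\gamma_u)\ge\kappa_u(1-\alpha_u)(1-\gamma_u)=1-\beta$, and the claim follows.

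The matrix $R$ itself has nonpositive off-diagonal entries. Its diagonal entries are at most $1+\beta^2$, and $J\ge(1-\beta)^2$. Each column of $R\Gamma$ is a convex combination of the corresponding columns of $RG^0$, $RG^1$ and $R$. Applying $R$ to $\Gamma e=1$ and using $e\ge0$, we get
\[
J=\sum_y(R\Gamma)(x,y)\,e(y)\le\frac{(1+\beta^2)J}{(1-\beta)^2}\,e(x).
\]
This proves~\eqref{eq:slope}.

\textbf{Sharpness.} Let $p^1=q^0=1$ and $d>0$. Define $c$ by~\eqref{eq:inverse} with $D^*(0)=d+1$, $D^*(1)=d/2$ and $D^*(r)=-1$ for $r\ge2$. By Lemma~\ref{lem:identity}, for all small $|\lambda|$ it is optimal to cache at level $0$, to keep the status at level $1$, and not to cache at higher levels. Start at level $1$ and follow this policy after the first slot. If the first action is $1$, the actions repeat the block $1,0,0,1$. If it is $0$, they repeat $0,1,1,0$. So near $\lambda=0$ the function $D_\lambda(1)$ is affine with slope
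\[
\frac{\beta+\beta^2-1-\beta^3}{1-\beta^4}=-\frac{1-\beta}{1+\beta^2}.
\]
Thus equality is attained in~\eqref{eq:slope}.\qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Write $\Delta g(r)=g(r+1)-g(r)$ and $\Delta g(-1)=0$.

\medskip\noindent
$(a)$ \emph{Let $x\in\Z$. If $D_\lambda(r)\le0$ for $r<x$ and $D_\lambda(r)\ge0$ for $r\ge x$, then $D_\lambda$ is non-decreasing on $\{r\ge x\}$.}
Put $D=D_\lambda$ and $m=\chi_2(D)$. Since $V_0=V_1+m$ by~\eqref{eq:V},
\begin{equation}\label{eq:Dm}
D(r)=c(r)-\lambda-\beta\big[(p^1-p^0)\Delta V_1(r)+(q^0-q^1)\Delta V_1(r-1)\big]+\beta T^0m(r).
\end{equation}
Also by~\eqref{eq:V}, $V_1$ is a constant minus a nonnegative combination of the columns $G^1(\cdot,y)$ with $y<x$. So $V_1$ is constant if $x=0$. If $x\ge1$, Lemma~\ref{lem:green} shows that $\Delta V_1(r)$ is non-increasing for $r\ge x-1$. In either case (A1) makes the bracket in~\eqref{eq:Dm} non-increasing for $r\ge x$. As $c$ is non-decreasing,
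\[
\Delta D(r)\ge\beta\big[p^0\Delta m(r+1)+(1-p^0-q^0)\Delta m(r)+q^0\Delta m(r-1)\big],\qquad r\ge x .
\]
We have $\Delta m(x-1)\ge0$, because either $x=0$ or $m(x-1)=0$. Let $\eta=\min\{0,\inf_{r\ge x}\Delta m(r)\}$, which lies in $[-d,0]$. Then $\Delta D(r)\ge\beta\eta$ for $r\ge x$. The function $\chi_2$ is non-decreasing and $1$-Lipschitz, so $\Delta m(r)\ge\min\{\Delta D(r),0\}\ge\beta\eta$ for $r\ge x$. Hence $\eta\ge\beta\eta$. Thus $\eta=0$ and $\Delta D(r)\ge0$ for $r\ge x$.

\medskip\noindent
$(b)$ \emph{The index $w(1,r)$ is non-decreasing in $r$.}
By Theorem~\ref{thm:main}, $D_\lambda(r)$ has the sign of $w(1,r)-\lambda$. If $\lambda<c(0)$, every stage cost is at least $\lambda$. Then $V_0\ge V_1=\lambda/(1-\beta)$, and so $D_\lambda\ge c-\lambda>0$. Hence $w(1,r)\ge c(0)$, and the numbers $\lambda_x=\inf_{r\ge x}w(1,r)$ are finite and non-decreasing.

We show by induction that $w(1,x)=\lambda_x$. Suppose that this holds at all levels below $x$. Then $(a)$ applies with $\lambda=\lambda_x$. With Lemma~\ref{lem:identity} it gives
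\[
0\le D_{\lambda_x}(x)=\inf_{r\ge x}D_{\lambda_x}(r)\le\inf_{r\ge x}\frac{w(1,r)-\lambda_x}{1-\beta}=0 .
\]
So $w(1,x)=\lambda_x$.

\medskip
Now fix $\lambda$. By $(b)$, $\{r:D_\lambda(r)\le0\}=\{r:r\le r^1\}$ for some $r^1$. If $r^1=\infty$, take $r^0=\infty$. Otherwise $(a)$ with $x=r^1+1$ shows that $\{r:D_\lambda(r)\le d\}=\{r:r\le r^0\}$ for some $r^0\ge r^1$. By~\eqref{eq:passive}, the threshold policy $(r^0,r^1)$ is optimal. Finally, $\{r:w(0,r)\le\lambda\}=\{r:r\le r^0\}$ is an initial segment for every $\lambda$, so $w(0,r)$ is non-decreasing.\qed

\section{Proof of Theorem~\ref{thm:families}}\label{app:families}

The last assertion of the theorem follows from Theorem~\ref{thm:general} once we verify~\eqref{eq:cusp} for each type.

\medskip\noindent
\textbf{Type (a).} Let $X_n$ be the unreflected walk with steps $\xi$ and $X_0=0$. Let $\tau^\pm$ be the first $n$ with $\pm X_n>0$. For $k\ge1$ put
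\[
A^\pm_k=\E\big[\beta^{\tau^\pm};\ \tau^\pm<\infty,\ X_{\tau^\pm}=\pm k\big],
\]
so that $\sum_kA_k^\pm\le\beta$. The Wiener--Hopf factorisation~\cite[Section XVIII.3]{Feller} states that, for some constant $\kappa>0$,
\begin{equation}\label{eq:WH}
1-\beta\,\E z^\xi=\kappa\Big(1-\sum_{k\ge1}A^+_kz^k\Big)\Big(1-\sum_{k\ge1}A^-_kz^{-k}\Big),\qquad|z|=1 .
\end{equation}
Conditioning on the position just before $\tau^\pm$ gives $A^\pm_k=\sum_{j\ge0}m^\pm_j\,\mathbb P(\pm\xi=k+j)$, where the $m_j^\pm\ge0$ do not depend on $k$. Sums of log-convex sequences are log-convex by the Cauchy--Schwarz inequality. So $A^+$ and $A^-$ are log-convex.

Define the renewal sequences $U^\pm_0=1$ and $U^\pm_n=\sum_{k=1}^nA^\pm_kU^\pm_{n-k}$. They are summable. By the theorem of de Bruijn and Erd\H{o}s~\cite{dBE}, they satisfy $U_n^2\le U_{n-1}U_{n+1}$ for $n\ge1$. We include the argument, dropping the signs. If $A_k=0$ for all $k\ge2$, then $U_n=A_1^n$. Otherwise log-convexity makes every $A_k$ positive. The case $n=1$ is $U_2=A_1^2+A_2\ge U_1^2$. For $n\ge2$ let $t=A_{n+1}/A_n$ and $b_k=tA_k-A_{k+1}$, so that $b_k\ge0$ for $k<n$ and $b_n=0$. The recursion gives
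\[
\frac{U_{j+1}}{U_j}=A_1+t-\sum_{k=1}^{n-1}b_k\frac{U_{j-k}}{U_j}\qquad\text{for }j=n-1\text{ and }j=n .
\]
By the induction hypothesis $U_{n-k}/U_n\le U_{n-1-k}/U_{n-1}$, so $U_{n+1}/U_n\ge U_n/U_{n-1}$. It follows that $U^+$ and $U^-$ are convex. They tend to zero, so they are also non-increasing.

Let $S_+g(r)=g(r+1)$ and $S_-g(r)=g((r-1)^+)$. Then $S_+S_-=I$, and
\[
T=\sum_{k\ge0}\mathbb P(\xi=k)S_+^k+\sum_{k\ge1}\mathbb P(\xi=-k)S_-^k .
\]
Comparing coefficients in~\eqref{eq:WH} yields $I-\beta T=\kappa(I-\sum_kA_k^+S_+^k)(I-\sum_kA_k^-S_-^k)$ on bounded functions. Inverting the two factors gives
\begin{equation}\label{eq:Gwalk}
G(x,y)=\frac1\kappa\sum_{k\ge0}U^-_k\,h(x-k),\qquad
h(j)=\begin{cases}U^+_{y-j^+}&\text{if }j\le y,\\0&\text{if }j>y.\end{cases}
\end{equation}
The function $h$ is constant for $j\le0$, and is non-decreasing and convex on $\{0,\dots,y\}$. So it is convex on all the integers $j\le y$. The sum in~\eqref{eq:Gwalk} has the same value at $x=-1$ and $x=0$. This proves~\eqref{eq:cusp} for $x<y$. For $x\ge y$ we have $G(x,y)=\kappa^{-1}\sum_{j\le y}h(j)U^-_{x-j}$, which is convex and non-increasing on $\{x\ge y\}$. This proves the rest of~\eqref{eq:cusp}.

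\medskip\noindent
\textbf{Type (b).} Let $\alpha_r$ and $\gamma_r$ be the hitting time transforms of Section~\ref{sec:limits}, and let $g=G(\cdot,y)$. The strong Markov property gives
\begin{equation}\label{eq:hit}
g(x)=\alpha_xg(x+1)\quad(x<y),\qquad g(x)=\gamma_xg(x-1)\quad(x>y).
\end{equation}
So $g$ is non-decreasing up to $y$ and non-increasing afterwards. It remains to show that $\ell=g(x+1)-2g(x)+g(x-1)$ is nonnegative for $x\ge1$, $x\ne y$. The equation $g(x)=\beta Tg(x)$ and~\eqref{eq:hit} give
\begin{equation}\label{eq:ell}
\begin{aligned}
\beta p_x\ell&=g(x)\big[1-\beta-\beta\mu_x(1-\alpha_{x-1})\big]&&\text{if }x<y,\\
\beta q_x\ell&=g(x)\big[1-\beta+\beta\mu_x(1-\gamma_{x+1})\big]&&\text{if }x>y.
\end{aligned}
\end{equation}
Applying $I-\beta T$ to the identity function gives $k(r)=(1-\beta)r-\beta\mu_r$, which is non-decreasing by hypothesis. Let $X_t$ be the chain started at $r$. Since $X_t\le r+t$, Dynkin's formula applies and gives
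\[
r=\E\Big[\sum_{t<\tau_x}\beta^tk(X_t)\Big]+x\,\E\big[\beta^{\tau_x}\big].
\]
Before $\tau_x$ we have $k(X_t)\le k(x)$ if $r=x-1$, and $k(X_t)\ge k(x)$ if $r=x+1$. Therefore
\[
x-1\le x-\frac{\beta\mu_x(1-\alpha_{x-1})}{1-\beta},\qquad
x+1\ge x-\frac{\beta\mu_x(1-\gamma_{x+1})}{1-\beta}.
\]
So both brackets in~\eqref{eq:ell} are nonnegative, and $\ell\ge0$ whenever its coefficient is positive. If $x<y$ and $p_x=0$, then $g(x-1)=g(x)=0$. If $x>y$ and $q_x=0$, then $g(x)=g(x+1)=0$. In these cases too $\ell\ge0$.

\medskip\noindent
\textbf{Type (c).} Write $T=(1-\varepsilon)T'+\varepsilon\mathbf 1\nu$, where $T'$ is of type (a) or (b) and the row vector $\nu$ is the reset distribution. Let $G'=(I-\beta(1-\varepsilon)T')^{-1}$. Conditions (a) and (b) remain true when the discount factor is lowered, so the columns of $G'$ satisfy~\eqref{eq:cusp}. (If $\varepsilon=1$ then $G'=I$.) The resolvent identity gives $G=G'+\beta\varepsilon(G'\mathbf 1)(\nu G)$, and $G'\mathbf 1$ is constant. So each column of $G$ differs from the same column of $G'$ by a constant, and it satisfies~\eqref{eq:cusp}.\qed

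\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

By irreducibility, all the $\alpha^u_r$ and $\gamma^u_r$ lie in $(0,\beta]$. Let $x\ge1$. By~\eqref{eq:hit}, the values of $G^u(\cdot,y)$ at $x-1,x,x+1$ are a positive multiple of
\begin{equation}\label{eq:triples}
(\alpha^u_{x-1}\alpha^u_x,\ \alpha^u_x,\ 1)\ \text{ if }y>x,\qquad(1,\ \gamma^u_x,\ \gamma^u_x\gamma^u_{x+1})\ \text{ if }y<x .
\end{equation}

\noindent\emph{(ii) implies (iii).} By~\eqref{eq:exact} there are numbers $\eta_x>0$, $x\ge1$, with
\[
\max_v\frac{\gamma^v_x(1-\gamma^v_{x+1})}{1-\gamma^v_x}\le\eta_x\le\min_u\frac{1-\alpha^u_x}{\alpha^u_x(1-\alpha^u_{x-1})}.
\]
Choose a scale with $s(x+1)-s(x)=\eta_x(s(x)-s(x-1))$. Then every triple in~\eqref{eq:triples} satisfies $\nabla g(x)\ge\nabla g(x-1)$. The other inequalities in~\eqref{eq:cusp} follow from~\eqref{eq:hit}.

\medskip\noindent\emph{(iii) implies (i).} This is Theorem~\ref{thm:general} with $\omega=1$.

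\medskip\noindent\emph{(i) implies (ii).} Suppose that~\eqref{eq:exact} fails at $x,u,v$. Write $\alpha,\alpha',\gamma,\gamma'$ for $\alpha^u_x,\alpha^u_{x-1},\gamma^v_x,\gamma^v_{x+1}$. By~\eqref{eq:triples}, we can choose numbers $e(x-1)$ and $e(x+1)$ so that
\[
F=e(x-1)\,G^v(\cdot,x-1)+e(x+1)\,G^u(\cdot,x+1)
\]
takes at $x-1,x,x+1$ the values
\[
\frac{(1-\alpha\alpha')\,(1,\gamma,\gamma\gamma')+(1-\gamma\gamma')\,(\alpha\alpha',\alpha,1)}{1-\alpha\alpha'\gamma\gamma'} .
\]
Then $F(x-1)=F(x+1)=1$, while
\[
F(x)-1=\frac{\alpha(1-\alpha')\gamma(1-\gamma')-(1-\alpha)(1-\gamma)}{1-\alpha\alpha'\gamma\gamma'}>0 .
\]
Put $e(r)=1-F(r)$ for $r\ne x\pm1$. Take $\theta_v(x-1)=1$, $\theta_u(x+1)=1$, and $\theta_2=1$ at all other levels. Then $e$ is bounded, $\Gamma e=1$ and $e(x)<0$.

Let $D^*$ equal $d+1$ where $\theta_0=1$, $-1$ where $\theta_1=1$, $0$ at $x$, and $d/2$ elsewhere. Define $c$ by~\eqref{eq:inverse}. For small $\lambda\ge0$, the function $D=D^*-\lambda e/(1-\beta)$ satisfies
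\[
\chi_j(D)=\chi_j(D^*)-\frac{\lambda\,\theta_je}{1-\beta},\qquad j=0,1,2 .
\]
At level $x$ this uses $e(x)<0$. So $D$ solves~\eqref{eq:identity}, and $D=D_\lambda$ by Lemma~\ref{lem:identity}. Thus $D_0(x)=0$ and $D_\lambda(x)>0$ for small $\lambda>0$. The state $(1,x)$ lies in $\mathcal P(0)$ but not in $\mathcal P(\lambda)$, so (i) fails.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here $c(r)=r+1$, and Assumption~\ref{as:growth} holds with $\omega(r)=1.05^r$. Suppose first that action $1$ is forced in state $(0,3)$. Then the five states below form a closed set, with Bellman's equation
\begin{align*}
V(1,0)&=\min\{1+0.9V(0,1),\ \lambda+0.9V(1,0)\},\\
V(1,1)&=\min\{2+0.9V(0,2),\ \lambda+0.9V(1,0)\},\\
V(0,1)&=\min\{2+0.9V(0,2),\ 3+\lambda+0.9V(1,0)\},\\
V(0,2)&=\min\{3+0.9V(0,3),\ 3+\lambda+0.9V(1,0)\},\\
V(0,3)&=3+\lambda+0.9V(1,1).
\end{align*}
Substitution confirms the following solutions. All the entries are exact.
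\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|ccccc|cc}
\hline
$\lambda$&$V(1,0)$&$V(1,1)$&$V(0,1)$&$V(0,2)$&$V(0,3)$&$Q(0,2,0)$&$Q(0,2,1)$\\
\hline
$2.72$&$27.2$&$27.2$&$29.162$&$30.18$&$30.2$&$30.18$&$30.2$\\
$3.965$&$31.15$&$32$&$33.5$&$35$&$35.765$&$35.1885$&$35$\\
\hline
\end{tabular}
\end{center}
These values are the costs of feasible policies, so the unrestricted problem has $V_\lambda(0,3)<40$ at both penalties. The cost and both transition maps are non-decreasing in $r$, so value iteration shows that $V_\lambda(0,r)$ is non-decreasing in $r$. If action $0$ were optimal in state $(0,3)$, we would have
\[
V_\lambda(0,3)=4+0.9V_\lambda(0,4)\ge4+0.9V_\lambda(0,3),
\]
that is, $V_\lambda(0,3)\ge40$. So action $1$ is optimal there, and the table gives the optimal costs of the unrestricted problem. Its last two columns show that $(0,2)\in\mathcal P(2.72)$ and $(0,2)\notin\mathcal P(3.965)$.\qed

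\end{document}
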